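# Global Solutions of Analytic Complementarity, Bilevel and Multilevel Programs in O(log log 1/ε) Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one algorithm that applies to mathematical programs with complementarity constraints, optimistic and pessimistic bilevel programs, and multilevel programs. The data are black-box functions, analytic on compact boxes and evaluated inexactly. Unbounded variables may enter through polynomials, exp and log. No constraint qualification, convexity or second-order condition is assumed at any level. From some iteration on, the algorithm reports the status of the problem correctly. If a global solution exists, it converges R-quadratically to one, and reaches accuracy $\varepsilon$ with $O(\log\log 1/\varepsilon)$ function values. This order is optimal. The result is asymptotic: the constants depend on the instance, and no stopping test is possible. For $C^\infty$ data, the value of a bilevel program is not even a Borel function of the data, so no algorithm converges on all such programs.

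## 1. Mathematical programs with complementarity constraints

Consider the problem

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad 0\le G(x)\perp H(x)\ge 0. \tag{MPCC}$$

**Applications.** A main source of such problems is the bilevel program

$$\min_{x,y} F(x,y)\quad\text{s.t.}\quad (x,y)\in X,\quad y\in\operatorname{argmin}_{y'}\{\varphi(x,y'):\ \gamma(x,y')\le 0\}. \tag{BP}$$

Replacing the lower level by its KKT conditions gives an MPCC, which need not be equivalent to (BP) unless the lower level is convex and regular. We treat both problems directly.

**Major difficulty.** The limit of a relaxation depends on how its parameters are updated. The butterfly relaxation of Migot, Dussault and Haddou [1] replaces orthogonality by

$$\big(H_i-t\theta_r(G_i)\big)\big(G_i-t\theta_r(H_i)\big)\le 0 .$$

Here $\theta_r\le1$ is increasing and concave, $\theta_r(0)=0$, and $\theta_r(a)\to1$ as $r\downarrow0$ for $a>0$. They obtain M-stationary limits under MPCC-LICQ when $t=o(r)$, and they leave open the design of an updating strategy. Without regularity, even the optimal values can have the wrong limit.

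**Example 1.** The problem

$$\min\ y\quad\text{s.t.}\quad y+\lambda x=1,\quad y\ge0,\quad 0\le x^N\perp 1\ge 0$$

has value $1$. Its butterfly relaxation has value $0$ for all small $t,r>0$, since it allows $x>0$. Now add the bound $|\lambda|\le 1/r$. The point $(x,y,\lambda)=(r,0,1/r)$ remains feasible whenever $r^N\le t\theta_r(1)$. So every link $t=r^a$ fails for $N>a$, whereas letting $t\to0$ first and then $r\to0$ gives the right value.

**Goal.** The generic algorithm of [1] is meant to return a solution, or to report that the problem is infeasible or unbounded. We ask whether one method can do this in the limit with no regularity assumption, and how fast it can converge.

**Earlier methods.**

- Relaxation methods [1–4] give stationary limits under constraint qualifications. Several of them lose strength when the subproblems are solved inexactly [5]. The method of [6] reaches B-stationary points under MPCC-MFCQ.
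- Fast local methods for (MPCC) need a constraint qualification and a second-order condition [7, 8]. For singular polynomial equations, fast convergence is known at isolated roots by deflation [9] and at corank-one roots by an endgame [10].
- Global methods for nonconvex bilevel programs work with approximate lower-level optimality [11, 12]. Such points can be far from every true solution [13].
- For polynomial data given exactly, Renegar [14] approximates solutions of arbitrary quantified formulas with an operation count of order $\log\log 1/\varepsilon$. This is the closest result to ours. It rests on algebraic elimination, which is not available for black-box functions.

**Results.** We first build, for any problem of the above kinds, a relaxation with finitely many parameters whose iterated limit is exact (Theorem 4). One updating rule, independent of the data, turns this iterated limit into an ordinary limit (Theorem 6). The relaxation is then used to identify a nonsingular system of equations whose root contains a global solution. Newton's method on that system gives the main result (Theorem 11 and Corollary 12). Section 8 shows that the rate is optimal and that $C^\infty$ data do not suffice.

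The tools come from model theory. Theorem 8 is essentially known there [15, 16]; we prove it because we need rational coefficients. Decision procedures for related theories, relative to a conjecture or to extra oracles, are given in [17, 18]. Identification in the limit is due to Gold [19], and counting the limits that a computation needs is the viewpoint of [20]. To our knowledge, the explicit relaxation, the evaluation bound and Theorem 14 are new.

## 2. Analytic problems

We use the maximum norm and write $Q_n=[-1,1]^n$.

**Definition.** *Analytic data* are finitely many functions $w_j:Q_{n_j}\to\mathbb R$, each real analytic on a neighbourhood of its cube. They are set to $0$ off the cube. Given $j$, a rational point $x\in Q_{n_j}$ and an integer $p$ written in unary, an *oracle* returns a multiple of $2^{-p}$ within $2^{-p}$ of $w_j(x)$. We call this an evaluation with $p$ digits.

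Other rational boxes reduce to cubes by scaling, and real coefficients count as constant data. The algorithm receives no derivatives, bounds or Lipschitz constants.

**Definition.** A *formula* is built from real variables, rational constants, $+$, $\times$, $\exp$, the $w_j$, $=$, $\le$, logical connectives and quantifiers over $\mathbb R$. A *sentence* is a formula with no free variable. A set, function or number described by a formula is *0-definable*. It is *definable* if real constants are also allowed.

The solution sets of (MPCC) and (BP) are 0-definable when their ingredients are. For instance, the last constraint of (BP) reads

$$\gamma(x,y)\le0\ \wedge\ \forall y'\,\big(\gamma(x,y')\le0\Rightarrow\varphi(x,y)\le\varphi(x,y')\big).$$

The same holds for pessimistic programs, programs with any number of levels, and games between several leaders.

We use four published results. Let $\mathcal R_0$ be the ordered real field with the data and $\exp|_{[-1,1]}$ added. It is o-minimal and polynomially bounded [21].

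**(F1)** The definable sets form an o-minimal structure [22, 23]. Hence [24] they admit finite cell decompositions, cells are locally closed, and $\dim(\overline A\setminus A)<\dim A$ for definable $A\ne\emptyset$. Every nonempty 0-definable set contains a 0-definable point.

**(F2)** If $\gamma$ is positive and definable on some $(0,s_0)$, there is an iterate $\exp_\ell$ of $\exp$ such that $\gamma(s)\ge1/\exp_\ell(1/s)$ for small $s$ [22].

**(F3)** Let $\mathbb K=\mathbb R((\tau^{\mathbb Q}))$ be the ordered field of series with well-ordered support, where $\tau>0$ is infinitesimal. Extend analytic functions to the cubes of $\mathbb K$ by their Taylor series. Then $\mathbb K$ is an elementary extension of $\mathcal R_0$ [23].

**(F4)** A subfield of $\mathbb R$ that is closed under $\exp$, under $\log$ of positive elements, and under all functions 0-definable in $\mathcal R_0$, is an elementary substructure of $(\mathcal R_0,\exp)$. In particular, it contains every 0-definable number. This is [25, Theorem B] applied to $\mathcal R_0$.

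## 3. Relaxation schemes with several parameters

By introducing variables, we can build every formula with $\neg,\wedge,\exists$ from conditions $a(x)=0$, where $a$ is one of

$$x+y-z,\quad xy-z,\quad x-q\ (q\in\mathbb Q),\quad \max(x-y,0),\quad y-e^x,\quad y-w_j(\pi(x)).$$

Here $\pi$ is the projection onto the cube, so each $a$ is continuous.

Apply $\kappa(x)=x/(1+|x|)$ in each coordinate to identify $\mathbb R^n$ with the interior of $Q_n$. To each $a$ we associate the *atom*

$$\hat a(v)=\min\big(|a(\kappa^{-1}v)|,\ 1-\|v\|\big),$$

extended by $0$ on the boundary. It is continuous and definable on the cube, and the oracle evaluates it to any precision at rational points.

**Definition.** A *penalty expression* is built from atoms, variables in $[-1,1]$, rational constants and parameters in $(0,1)$. The allowed operations are sum, difference, $\min$, $\max$, division by a parameter, and minimization over a variable. A *limit expression* is a function

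$$u(v,\rho)=\lim_{r_1\downarrow0}\cdots\lim_{r_d\downarrow0}U(v,\rho,r),$$

where $U$ is a penalty expression, $\rho$ is a list of free parameters, and each limit is uniform in $v$ when the preceding parameters are fixed. A family of sets $C_\rho\subset Q_n$ is *explicit* if $C_\rho=\{v:u(v,\rho)=0\}$ for a limit expression $u\ge0$.

Limit expressions are definable and continuous in $v$, so explicit sets are definable and compact. The allowed operations commute with uniform limits. Hence they preserve limit expressions, once the lists of limit parameters are concatenated. A uniform limit in a free parameter also gives a limit expression.

**Lemma 2.** *The following operations preserve explicit families:*

1. *finite unions, finite intersections and coordinate projections;*
2. *forming $\overline{\bigcup_s C_{\rho,s}}$ if the sets increase as $s\downarrow0$, or $\bigcap_sC_{\rho,s}$ if they decrease;*
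3. *forming $\overline{C_\rho\setminus C'_\rho}$.*

*Moreover, $d_C(v)=\min(1,\operatorname{dist}(v,C_\rho))$ is a limit expression if $C_\rho$ is explicit, with the convention $d_\emptyset=1$.*

*Proof.* Part 1 follows by taking $\min$, $\max$ and minimization over a variable. If $C_\rho=\{u=0\}$, compactness gives

$$d_C(v)=\lim_{t\downarrow0}\ \min\Big(1,\ \min_{v'\in Q_n}\big(\|v-v'\|+u(v',\rho)/t\big)\Big).$$

These functions are 1-Lipschitz in $v$, so the limit is uniform.

In part 2, the truncated distances to $C_{\rho,s}$ converge to the truncated distance to the stated set. The convergence is uniform for the same reason.

For part 3, let $C'_\rho=\{u'=0\}$. The set $\{u'\ge s\}$ is the zero set of $\max(s-u',0)$. Apply part 2 to $C_\rho\cap\{u'\ge s\}$. ∎

The feasible set of (BP) need not be closed, and projections of non-closed sets do not commute with limits. The next lemma deals with this. Its Baire category argument follows the ideas of [26].

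**Lemma 3.** *A coordinate projection of a Boolean combination of explicit sets is a Boolean combination of explicit sets.*

*Proof.* It suffices to consider the projection $S\subset Q_n$ of one difference $C\setminus C'$, where $C'=\{u'=0\}$. Let $E_s$ be the projection of $C\cap\{u'\ge s\}$. This family is explicit, it increases as $s\downarrow0$, and its union is $S$. Put $B_0=Q_n$ and

$$A_j=\overline{\bigcup_s\,(E_s\cap B_j)}=\overline{S\cap B_j},\qquad B_{j+1}=\bigcap_s\overline{A_j\setminus E_s}.$$

These sets are explicit by Lemma 2, and $B_{j+1}\subset A_j\subset B_j$. A point of $A_j\setminus B_{j+1}$ lies in some $E_s$. Therefore

$$S\cap B_j=(A_j\setminus B_{j+1})\cup(S\cap B_{j+1}). \tag{1}$$

We claim that $A_j\setminus B_{j+1}$ is dense in $A_j$. Let $O\neq\emptyset$ be relatively open in $A_j$. The set $S\cap B_j$ is dense in $A_j$ and is a finite union of cells. So the closure of one of these cells contains a nonempty open subset of $O$. A cell is open and dense in its closure, so the cell itself contains a nonempty open subset $O'$ of $O$.

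The closed sets $E_{1/i}$, $i\ge2$, cover $O'$. By Baire's theorem, one of them contains a nonempty open subset of $O'$. That subset misses $B_{j+1}$, which proves the claim.

By (F1), $\dim B_{j+1}<\dim A_j\le\dim B_j$ unless $A_j$ is empty. Hence $B_{n+1}=\emptyset$, and (1) gives $S=\bigcup_{j=0}^n(A_j\setminus B_{j+1})$. ∎

Let $\chi(\Psi)\in\{0,1\}$ denote the truth value of a sentence $\Psi$.

**Theorem 4.** *From a sentence $\Psi$ one can compute, without evaluating the data, a penalty expression $U_\Psi(r_1,\dots,r_d)$ such that, for all analytic data,*

$$\lim_{r_1\downarrow0}\cdots\lim_{r_d\downarrow0}U_\Psi(r)=\chi(\Psi).$$

*Proof.* The boundary of a cube is explicit. Under $\kappa$, a condition $a=0$ becomes the set $\{\hat a=0\}$ with this boundary removed. By induction and Lemma 3, every formula defines a Boolean combination of explicit sets. The constructions depend only on the formula, since the recursion in Lemma 3 is always run $n+1$ times.

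For a sentence, the cube is a single point, and $1-d_C$ is the indicator of $C$. Combine these indicators by $\min$, $\max$ and $u\mapsto1-u$. ∎

## 4. Convergence theorem

**Definition.** A sequence $r^k\in(0,1)^d$ is *separated* if $r_1^k\to0$ and, for every $\ell$ and every $i<d$,

$$r^k_{i+1}\le1/\exp_\ell(1/r_i^k)\quad\text{for all large }k .$$

For example, let $T(0)=1$ and $T(j+1)=2^{T(j)}$. The following rule is separated:

$$1/r_1^k=k+1,\qquad 1/r^k_{i+1}=T(1/r^k_i). \tag{2}$$

**Lemma 5.** *Let $E:(0,1)^d\to\mathbb R$ be definable with $\lim_{r_1\downarrow0}\cdots\lim_{r_d\downarrow0}E=0$. Then $E(r^k)\to0$ along every separated sequence.*

*Proof.* Fix $\eta>0$ and put $A=\{|E|<\eta\}$. Take a cell decomposition compatible with $A$ and $(0,1)^d$. Choosing the lowest band in each coordinate gives a cell

$$\Gamma=\{r:\ 0<r_i<\gamma_i(r_1,\dots,r_{i-1}),\ i=1,\dots,d\},$$

where the $\gamma_i$ are continuous, positive and definable. Choosing $r_1,\dots,r_d$ small enough in succession gives a point of $\Gamma\cap A$. Hence $\Gamma\subset A$.

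Put $r_0=1$. Let $K_i$ be the set of $(r_1,\dots,r_i)$ with $0<r_j\le\min(r_{j-1},\gamma_j/2)$ for all $j\le i$. By induction on $i$, the set $K_i\cap\{r_i\ge s\}$ is compact, and it is nonempty for small $s>0$. The minimum of $\gamma_{i+1}/2$ on this set is a positive definable function of $s$. By (F2), it is at least $1/\exp_\ell(1/s)$ for some $\ell$ and all small $s$.

Taking $s=r_i^k$, we find inductively that $(r_1^k,\dots,r_i^k)\in K_i$ for large $k$. Thus $r^k\in\Gamma\subset A$ for large $k$. ∎

If the unrestricted exponential does not occur, polynomial bounds replace (F2), and the rule $r_{i+1}=2^{-1/r_i}$ suffices.

We now assume the following.

1. $\Psi$ is a sentence and the data are analytic.
2. The sequence $(r_1^k,\dots,r_d^k,h^k)$ is separated, and $1/h^k$ is an integer.
3. $\tilde U^k$ is obtained from $U_\Psi(r^k)$ by restricting all variables to the grid $h^k\mathbb Z\cap[-1,1]$ and evaluating all atoms with error at most $h^k$.

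**Theorem 6.** *Under assumptions 1–3, $\tilde U^k\to\chi(\Psi)$.*

*Proof.* Let $\omega(h)\ge h$ be a definable modulus of continuity, common to the finitely many atoms in $U_\Psi$. By induction on the expression, there is a function $C(r)=c\,(r_1\cdots r_d)^{-c}$, with $c\in\mathbb N$, that has two properties. Each subexpression changes by at most $C(r)\omega(h)$ when its variables move by at most $h$. Its computed value at a grid point has error at most $C(r)\omega(h)$.

Hence $|\tilde U^k-\chi(\Psi)|\le E(r^k,h^k)$, where

$$E(r,h)=|U_\Psi(r)-\chi(\Psi)|+C(r)\omega(h).$$

By Theorem 4, the iterated limit of $E$, with $h$ innermost, is zero. Apply Lemma 5. ∎

Use rule (2) with $d+1$ parameters. Define the *$k$-th guess* for $\Psi$ to be "true" if $\tilde U^k>1/2$ and "false" otherwise. Each guess is a finite computation, and all but finitely many guesses are correct.

Lemma 5 also repairs Example 1.

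**Corollary 7.** *Suppose that the functions in (MPCC) are continuous and definable, that its value $f^*$ is finite, and that $(r,a)\mapsto\theta_r(a)$ is definable. Let $V(r,t)$ be the value of the butterfly relaxation with the constraints $G,H\ge0$ and $\|x\|\le1/r$. Then $V(r_k,t_k)\to f^*$ whenever $(r_k,t_k)$ is separated.*

*Proof.* The relaxed set contains the feasible points of (MPCC) with $\|x\|\le1/r$, and its points satisfy $\min(G_i,H_i)\le t$. For small $r$, compactness shows that $V(r,t)$ tends, as $t\downarrow0$, to the value of (MPCC) on that ball. This value tends to $f^*$ as $r\downarrow0$. Apply Lemma 5. ∎

## 5. Existence of a regular system

A *term* in $x_1,\dots,x_N$ is a polynomial with rational coefficients in the $x_i$, the $e^{x_i}$, and quantities $(\partial^\alpha w_j)(y_1,\dots,y_{n_j})$. Each argument $y_i$ is a variable or one of the constants $\pm1$. The *domain* of a term is the open set where the variables used as such arguments lie in $(-1,1)$. Terms are analytic on their domains, and their partial derivatives are terms. There are countably many terms.

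A number is *regular* if it is a coordinate of a zero, with invertible Jacobian, of a square system of terms.

**Theorem 8.** *For analytic data, every nonempty 0-definable set $S\subset\mathbb R^n$ contains a point $(z_1,\dots,z_n)$ such that $z\in\mathbb R^N$ is a nonsingular zero of a square system of terms.*

The proof uses derivations, as in [16, 27]. A derivation of a field is an additive map $D$ with $D(xy)=xDy+yDx$.

**Lemma 9.** *If $a\in\mathbb R$ is not regular, there is a derivation $D$ of $\mathbb R$ with $Da=1$, with $De^x=e^xDx$ for all $x$, and with*

$$D\big(W(x)\big)=\sum_i\partial_iW(x)\,Dx_i \tag{3}$$

*for every $W=\partial^\alpha w_j$ and every $x$ in its cube.*

*Proof.* Let $\mathcal V$ be the real vector space with a basis of symbols $[x]$, $x\in\mathbb R$. Let $\mathcal W$ be spanned by the vectors $\sum_i\partial_iP(x)[x_i]$, where $P$ is a term and $x$ is a zero of $P$ in its domain.

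Suppose that $[a]\notin\mathcal W$. Choose a linear functional that vanishes on $\mathcal W$ and equals $1$ at $[a]$, and let $Dx$ be its value at $[x]$. The terms $x+y-z$, $xy-z$, $e^x-y$ and $W(x)-y$ give the required identities. Coordinates equal to $\pm1$ are entered as constants, which is consistent because $D(\pm1)=0$.

It remains to show that $[a]\in\mathcal W$ forces $a$ to be regular. In that case, list the distinct numbers occurring in a representation of $[a]$ as $\bar x=(a,\bar x_2,\dots,\bar x_N)$. Let $I$ be the set of terms in $N$ variables that are defined at $\bar x$ and vanish there. The span of their gradients at $\bar x$ contains the first unit vector.

Choose $P=(P_1,\dots,P_m)$ in $I$ whose gradients at $\bar x$ form a basis of this span. Choose an index set $J$ for which $\Delta=\det\partial_JP$ is nonzero at $\bar x$. Near $\bar x$, the set $M=\{P=0\}$ is an analytic graph over the coordinates outside $J$. The vector fields

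$$X_i=\Delta\,\partial_i-\sum_{j\in J}\big(\operatorname{adj}(\partial_JP)\,\partial_iP\big)_j\,\partial_j,\qquad i\notin J,$$

have terms as coefficients, annihilate $P$, and form a frame of $M$ near $\bar x$.

By the choice of $P$, we have $X_iI\subset I$ and $X_ix_1\in I$. So all iterated derivatives of $x_1$ along these fields vanish at $\bar x$. By analyticity, $x_1=a$ on $M$ near $\bar x$.

Choose a nearby point of $M$ whose coordinates $q_i$, $i\notin J$, are rational. It is a nonsingular zero of the square system $P=0$, $x_i=q_i$ $(i\notin J)$, and its first coordinate is $a$. ∎

*Proof of Theorem 8.* By (F1), $S$ contains a 0-definable point. Systems in disjoint variables can be joined, so it suffices to show that every 0-definable number $a$ is regular. Suppose that $a$ is not, and take $D$ from Lemma 9.

Extend $D$ to the field $\mathbb K$ of (F3) by applying it to each coefficient. This is a derivation with $D\tau=0$, and it does not lower the order of a series. Hence

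$$\sigma=e^{\tau D}=\sum_{j\ge0}\tau^jD^j/j!$$

is a field automorphism of $\mathbb K$, with inverse $e^{-\tau D}$. It preserves leading terms, so it preserves the ordering and the cubes.

Let $W$ be some $\partial^\alpha w_j$ or $\exp|_{[-1,1]}$. Applying $D$ term by term to Taylor series shows that (3) holds for $W$ on the cube in $\mathbb K$. For $x$ in that cube and an indeterminate $Z$, it follows that

$$e^{ZD}W(x)=\sum_\beta\frac{\partial^\beta W(x)}{\beta!}\,\big(e^{ZD}x-x\big)^\beta .$$

Indeed, both sides solve $\partial_ZY=DY$ and equal $W(x)$ at $Z=0$. All coefficients have nonnegative order, so we may put $Z=\tau$. This gives $\sigma W(x)=W(\sigma x)$. Thus $\sigma$ is an automorphism of $\mathbb K$ in the language of $\mathcal R_0$.

Let $K=\{x\in\mathbb R:Dx=0\}$, which is the set of real numbers fixed by $\sigma$. Take $b\in K^m$ and a function $\phi$ that is 0-definable in $\mathcal R_0$. By (F3), $\phi(b)$ is the only element of $\mathbb K$ satisfying the defining formula at $b$. So $\sigma$ fixes $\phi(b)$, and $\phi(b)\in K$.

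The field $K$ is also closed under $\exp$ and $\log$, because $De^x=e^xDx$. By (F4), $a\in K$. This contradicts $Da=1$. ∎

## 6. Generic algorithm

Fix a formula $\Phi(x)$, with $x\in\mathbb R^n$. A *candidate* $c=(P,q,L)$ consists of a square system $P$ of terms in $N\ge n$ variables, a point $q\in\mathbb Q^N$ and an integer $L\ge1$. Put

$$\rho_j=\frac{2^{-2^j}}{8L^2},\qquad B=\{z:\|z-q\|\le2\rho_0\}.$$

We require that $B$ lie in the domain of $P$, which is a decidable condition. Let $\nu\ge1$ bound the orders of the derivatives of the data occurring in $P$ and its Jacobian $P'$. Enumerate the candidates as $c_1,c_2,\dots$

**Definition.** A candidate is *good* if:

1. the data and their derivatives of order at most $\nu+1$ are bounded by $L$ on their cubes;
2. on $B$, the matrix $P'$ is invertible and $L$-Lipschitz, and $\|P'^{-1}\|\le L$;
3. there is $z^*$ with $\|z^*-q\|\le\rho_0$, $P(z^*)=0$ and $\Phi(z_1^*,\dots,z_n^*)$.

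Derivatives are described by formulas, so these conditions form a sentence $\mathrm{Good}(c)$ that can be computed from $c$ and $\Phi$. If $\Phi$ has a solution, a good candidate exists. Indeed, take $P$ and $z^*$ from Theorem 8, then take $L$ large, and then take $q$ close to $z^*$.

**Newton step number $j$.** At a rational point $z^j\in B$, approximate each $\partial^\alpha w_i$ by one-sided differences. Use a step $h\le1/\nu$ directed into the cube, and oracle error at most $h^{\nu+1}$. Under condition 1, the error is at most $(\nu L+2^\nu)h$.

The entries of $P$ and $P'$ are known polynomials in quantities with known bounds. So one can compute $\beta>0$ from $c$ such that, under condition 1, the step $h=\beta\rho_j^2$ gives rational approximations with

$$\|\tilde P-P(z^j)\|\le\rho_j^2,\qquad\|\tilde J-P'(z^j)\|\le\rho_j^2 .$$

Let $z^{j+1}$ be $z^j-\tilde J^{-1}\tilde P$, rounded with error at most $\rho_j^2$. If $\tilde J$ is singular or the result is outside $B$, put $z^{j+1}=z^j$. For a fixed candidate, this step takes a bounded number of evaluations, each with $O(2^j)$ digits.

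**Lemma 10.** *If $c$ is good and $z^0=q$, then $\|z^j-z^*\|\le\rho_j$ for all $j$.*

*Proof.* Let $e=z^j-z^*$ and suppose that $\|e\|\le\rho_j$. Since $L\rho_j^2\le1/2$, the matrix $\tilde J$ is invertible and $\|\tilde J^{-1}\|\le2L$. Taylor's formula gives

$$\|\tilde Je-\tilde P\|\le\rho_j^3+\tfrac12L\rho_j^2+\rho_j^2\le3L\rho_j^2 .$$

The new error is at most $6L^2\rho_j^2+\rho_j^2\le8L^2\rho_j^2=\rho_{j+1}$. In particular, the new point lies in $B$. ∎

The *search task* is the following endless computation. For $\ell=1,2,\dots$, it computes the $\ell$-th guesses for

$$\exists x\,\Phi(x),\quad\mathrm{Good}(c_1),\ \dots,\ \mathrm{Good}(c_\ell).$$

At the end of each round it updates its *selection*. If $\exists x\,\Phi(x)$ is guessed true and some candidate is guessed good, it selects the first such candidate. Otherwise it selects nothing. Initially, nothing is selected.

> **Data:** a formula $\Phi$ and an oracle.
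>
> **for** $k=1,2,\dots$ **do**
>
> 1. Advance the search task by one machine step.
> 2. If nothing is selected, print "empty" and pass to the next $k$.
> 3. If the selection $(P,q,L)$ has just changed, set $j:=0$ and $z^0:=q$. Otherwise perform Newton step number $j$ and set $j:=j+1$.
> 4. Print $x^k:=(z^j_1,\dots,z^j_n)$.

## 7. ε-Convergence theorem

Assume the following.

1. The data are analytic on their cubes and are accessed only through the oracle.
2. $S\subset\mathbb R^n$ is the solution set of the formula $\Phi$.

**Theorem 11.** *For each run of the algorithm there are constants $k_0$ and $C$ with the following properties.*

- *If $S=\emptyset$, it prints "empty" for all $k\ge k_0$.*
- *If $S\ne\emptyset$, there is $x^*\in S$ such that $\|x^k-x^*\|\le2^{-2^{k-k_0}}$ for all $k\ge k_0$.*
- *Iteration $k$ makes at most $C$ evaluations, each with at most $C2^k$ digits.*

*Thus, if $S\ne\emptyset$, accuracy $\varepsilon$ is reached after $O(\log\log1/\varepsilon)$ evaluations with $O(\log1/\varepsilon)$ digits each.*

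*Proof.* If $S=\emptyset$, Theorem 6 shows that $\exists x\,\Phi(x)$ is guessed false in all late rounds. From then on, nothing is selected.

If $S\ne\emptyset$, let $c_i$ be the first good candidate. Apply Theorem 6 to the finitely many sentences $\exists x\,\Phi(x)$ and $\mathrm{Good}(c_1),\dots,\mathrm{Good}(c_i)$. In all late rounds they are guessed correctly, so $c_i$ is selected. Each round is finite, so the selection changes for the last time at some iteration $k_0$. Lemma 10 gives the error bound.

At iteration $k$, the search task makes at most one evaluation, with at most $k$ digits. Apart from finitely many iterations, the only other evaluations come from Newton step number $k-k_0-1$ for one fixed candidate. This gives $C$. Finally, take $k=k_0+\lceil\log_2\log_2(1/\varepsilon)\rceil$. ∎

**Corollary 12.** *Consider a minimization problem whose feasible set and objective are given by formulas in analytic data. This includes (MPCC), optimistic and pessimistic bilevel programs, and multilevel programs with such data. One algorithm eventually reports correctly whether the problem is infeasible, is unbounded, has a finite infimum that is not attained, or has a solution. With $O(\log\log1/\varepsilon)$ evaluations, it comes within $\varepsilon$ of the infimum when this is finite, and of a global solution when one exists. The constants depend on the instance.*

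*Proof.* Run the algorithm in parallel on the formulas "$x$ is feasible", "the real number $v$ is the infimum" and "$x$ is a global minimizer". ∎

Theorem 11 applies in the same way to the local minimizers of (MPCC), and to its B-, S- or M-stationary points.

## 8. Optimality of the results

The rate cannot be improved, even for one nonsingular equation. The argument is of a classical type [28].

**Proposition 13.** *Consider a deterministic algorithm that receives exact values of a function on $[-1,1]$ and prints an estimate after each evaluation. There is an analytic $w$ with a unique zero $\xi\in[-1,1]$ such that, for every $k$, the $k$-th estimate is at distance at least $16^{-16^k}$ from $\xi$.*

*Proof.* Project the estimates onto $[-1,1]$ and count them as further evaluation points. This gives a sequence $x_1,x_2,\dots$ in which $x_{2k}$ is the $k$-th estimate. Put

$$\delta_k=16^{-4^k},\qquad S_k(z)=\prod_{j\le k}\frac{z-x_j}{4}.$$

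Then $|S_k|\le1$ for $|z|\le3$, so $|S_k'|\le1/2$ on $[-1,1]$.

We construct polynomials $p_k$ with zeros $\xi_k$ such that $|S_k(\xi_k)|\ge\delta_k$. Start from $p_0(z)=z$ and $\xi_0=0$. Given $x_{k+1}$, choose $\xi_{k+1}\in\{\xi_k,\xi_k+\delta_k^2\}$ at distance at least $\delta_k^2/2$ from it. Then $|S_k(\xi_{k+1})|\ge\delta_k/2$, and so $|S_{k+1}(\xi_{k+1})|\ge\delta_k^3/16\ge\delta_{k+1}$. Put

$$p_{k+1}=p_k-\frac{p_k(\xi_{k+1})}{S_k(\xi_{k+1})}\,S_k,$$

and answer the query with $p_{k+1}(x_{k+1})$. Earlier answers are unchanged.

Inductively, $|p_k(z)-z|\le\sum_{j<k}3\delta_j\le1/4$ for $|z|\le3$. Indeed, this bound gives $|p_k'-1|\le1/8$ on $[-1,1]$, so the coefficient of $S_k$ is at most $3\delta_k$ in modulus.

The limit $w$ is analytic, strictly increasing on $[-1,1]$, and consistent with all answers. Its zero $\xi$ is within $2\delta_k^2$ of $\xi_k$, while $|x_k-\xi_k|\ge4\delta_k$. Hence $|x_k-\xi|\ge\delta_k$. ∎

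For $C^\infty$ data, even convergence is impossible. Given $w\in C^\infty(Q_2)$, let $V(w)$ be the value of

$$\min_{x\in[0,1],\,y}\ y\quad\text{s.t.}\quad0\le y\perp1-y\ge0,\quad y\in\operatorname{argmax}\{y'\in[0,1]:w(x,y')\le0\}. \tag{4}$$

**Theorem 14.** *There is a compact set $\mathcal K\subset C^\infty(Q_2)$ on which (4) always has a solution and $V$ is not Borel measurable. Consequently, no relaxation with finitely many parameters, whose values are Borel functions of $w$, has iterated limit $V(w)$ for all $w\in\mathcal K$. No oracle algorithm converges to $V(w)$ for all $w\in\mathcal K$.*

*Proof.* For each finite sequence $s$ of natural numbers, choose a nonempty open interval $I_s\subset(0,1)$. Do this so that the intervals of the one-step extensions of $s$ are pairwise disjoint and have their closures in $I_s$.

Let $b_s\ge0$ be a smooth function that is positive exactly on $I_s\times(2^{-|s|},\infty)$, where $|s|$ is the length of $s$. Scale these functions so that $\sum_sb_s$ converges absolutely in every $C^k(Q_2)$.

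A *tree* is a set $\mathcal T$ of finite sequences that is closed under taking initial segments. Trees form a compact space in the product topology, and the map $\mathcal T\mapsto w_{\mathcal T}=\sum_{s\in\mathcal T}b_s$ is continuous. Let $\mathcal K$ be its image.

For $w=w_{\mathcal T}$, the lower level of (4) has the unique solution

$$y(x)=\inf\big(\{1\}\cup\{2^{-|s|}:s\in\mathcal T,\ x\in I_s\}\big).$$

Since $y(0)=1$, the problem is feasible. Its value is $0$ if $y(x)=0$ for some $x$, and $1$ otherwise. By the nesting of the intervals, such an $x$ exists exactly when $\mathcal T$ has an infinite branch. The trees with an infinite branch do not form a Borel set [29, §27.A]. So $V$ is not Borel on $\mathcal K$.

Iterated limits of Borel functions are Borel, as one sees by restricting each parameter to a sequence. If the oracle rounds down, each output of an algorithm is a Borel function of $w$. This proves the two consequences. ∎

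**No stopping test exists.** Consider $\min\{x\in[0,1]:\eta(1-x)=0\}$, where $\eta$ is a constant datum. The solution is $0$ if $\eta=0$, and it is $1$ otherwise. Finitely many oracle answers equal to $0$ are compatible with both cases. So no algorithm in our model can, on every instance, stop and guarantee an error below $1/2$.

## 9. Conclusions and perspectives

**Conclusions.**

- For data analytic on compact boxes, one deterministic algorithm converges to global solutions of complementarity, bilevel and multilevel programs whenever they exist, with no regularity assumption.
- On each instance it needs $O(\log\log1/\varepsilon)$ inexact function values, and this order is optimal.
- The link $t=o(r)$ of the butterfly scheme has a general counterpart: finitely many separated parameters suffice for analytic data. For $C^\infty$ bilevel programs, no finite number of parameters suffices.

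**Perspectives.**

- The search task is exhaustive, and we give no bound on $k_0$ or $C$. The algorithm settles the asymptotic complexity, but it is not a practical method.
- It would be useful to know the least number of parameters needed for (BP) in a given dimension.
- For structured classes, one may hope to read the regular system off the relaxed solutions instead of enumerating candidates.
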